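\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\cB}{\mathcal B}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Equal communities are least favourable for confidence sets
in the bounded-degree two-community block model}
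\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider the stochastic block model with two communities of arbitrary unknown
sizes $m$ and $n-m$, and known edge probabilities $a/n$ within and $b/n$ between
communities, for fixed positive $a\ne b$. For all such $a$ and $b$ we show that
equal sizes are least favourable for confidence sets: the minimax
log-cardinality is $n\cH+o(n)$, where $\cH$ is the posterior entropy per vertex
in the planted bi-section model. Credible sets for hierarchical priors, with
credible levels tending to one, attain this bound. They have finite-sample
coverage at every assignment and, with high probability, log-cardinality at most
$2\sqrt{m(n-m)}\,\cH+o(n)$. If $\kappa=(a-b)^2/(2(a+b))\ge6$, we also show that
the minimax misclassification risk over all sizes converges to the optimal error
of the planted bi-section model. For $1<\kappa<6$ we prove this only up to an
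error that vanishes as the mean degree grows.
\end{abstract}

\section{Communities of unknown sizes}

In the stochastic block model (Holland, Laskey and Leinhardt, 1983) each vertex
carries an unobserved class label, and edges appear independently with
probabilities determined by the labels. The best understood case is the planted
bi-section model, which has two classes of equal size and edge probabilities
$a/n$ within and $b/n$ between the classes. There, an estimator can beat random
guessing if and only if
\begin{equation}\label{eq:ks}
  \kappa:=\frac{(a-b)^2}{2(a+b)}>1
\end{equation}
(Massouli\'e, 2014; Mossel, Neeman and Sly, 2015, 2018). The smallest attainable
fraction $\cE$ of misclassified vertices and the posterior entropy per vertex
$\cH$ are known as well (Mossel, Neeman and Sly, 2016; Abbe et al., 2021; Yu and
Polyanskiy, 2024).

A statistician seldom knows that the classes are equally large. Van Waaij and
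Kleijn (2021) therefore allow every class size between $0$ and $n$, and derive
confidence sets from the posterior. Their conditions are stronger than those for
the bi-section model by constant factors, and Kleijn and van Waaij (2021)
suggest that such factors may be due to the unknown sizes. This raises a minimax
question. In the worst case over all class sizes, is inference harder than in
the planted bi-section model?

When degrees diverge, the answer is known to be negative at the level of
thresholds and exponents. Hajek, Wu and Xu (2016) show this for exact recovery.
Zhang and Zhou (2016) and Gao et al.\ (2017) determine the logarithm of the
minimax risk up to a factor $1+o(1)$, for classes of comparable sizes and
diverging signal strength. With bounded degrees the risk is a positive constant,
which these results do not identify. In that phase Zhang, Moore and Newman
(2016) argue, with the cavity method and simulations, that unequal sizes make
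detection easier. Dominguez and Mourrat (2024a,b) study the mutual information
for each fixed class proportion. We know of no earlier exact comparison of
different class sizes in this phase.

In this paper we make that comparison for fixed $a$ and $b$. Let $m$ be the size
of the smaller class and let $c=2\sqrt{m(n-m)}/n\le1$. For all positive $a\ne b$
we prove that the posterior entropy is at most $nc\cH+o(n)$. It follows that the
minimax cardinality of a confidence set is $\exp(n\cH+o(n))$, the same as when
the classes are known to be equal, and that credible sets attain it. For
$\kappa\ge6$ we prove that the minimax fraction of misclassified vertices
converges to $\cE$. The exact value of this fraction for $1<\kappa<6$ is left
open.

The proof starts from a computation of van Waaij and Kleijn (2021, appendix B):
the Hellinger affinity between two assignments depends on their Hamming
distance, but not on their class sizes. The same is true of the \emph{modulus}
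of the Hellinger transform $\int p_\theta^{t}p_\eta^{1-t}$ on the whole line
$\re t=1/2$. Class sizes affect only its phase. Error probabilities and
entropies are integrals of this transform against positive weights, so a phase
can only reduce them. This settles the comparison for one vertex when all other
labels are known. The difficulty is to carry it through a graph in which all
labels are uncertain. For that we prove an operator inequality,
proposition~\ref{prop:key}, which is the main technical result.

Section~\ref{sec:model} contains the model and section~\ref{sec:prior} the
priors. Class sizes are compared in section~\ref{sec:lf}, and confidence sets
are treated in section~\ref{sec:uq}. All longer proofs are in the appendices.

\section{The two-community model}\label{sec:model}

Fix $a,b>0$ with $a\ne b$, and write
\[
 d=\frac{a+b}2,\qquad \lambda=\frac{a-b}{a+b},\qquad\text{so that}\qquad
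 \kappa=d\lambda^2 .
\]
The parameter space $\Theta_n$ is $\{-1,1\}^n$ with $\theta$ and $-\theta$
identified. We use a representative with
$\mu(\theta):=n^{-1}\sum_i\theta_i\ge0$. Under $P_\theta$, the graph $X^n$
contains each edge $ij$ independently with probability
$d(1+\lambda\theta_i\theta_j)/n$. For $0\le m\le\lfloor n/2\rfloor$, let
$\Theta_{n,m}$ consist of the assignments whose smaller class has $m$ vertices.
For $\theta\in\Theta_{n,m}$ put
\[
 c(\theta)=\frac{2\sqrt{m(n-m)}}n=\sqrt{1-\mu(\theta)^2}.
\]
The Hamming distance on $\Theta_n$ is
$k(\theta,\eta)=\frac12(n-|\sum_i\theta_i\eta_i|)$.

Near a typical vertex the graph looks like the following tree.

\begin{definition}\label{def:tree}
Let $\mu\in[0,1]$. The root has a label $\sigma=\pm1$ with mean $\mu$. A vertex
with label $\sigma'$ has independent Poisson numbers of children with labels
$\sigma''=\pm1$, with means $d(1+\lambda\sigma'\sigma'')(1+\mu\sigma'')/2$.
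Every label is revealed independently with probability $\eps\in(0,1]$. We write
$\nu_{\mu,\eps}$ for the law of the conditional mean of $\sigma$, given the tree
and the revealed labels. We write $h_\mu(\eps)$ for the conditional entropy of
$\sigma$, given the tree and the revealed labels other than that of the root.
Finally,
\[
 \cH_\mu=\int_0^1h_\mu(\eps)\,d\eps,\qquad \cH=\cH_0 .
\]
\end{definition}

For $\mu=0$, let $\nu^*$ be the limit as $r\to\infty$ of the law of the
conditional mean of $\sigma$, given the tree and all labels at depth $r$. Define
\[
 \err(\nu)=\frac12\int(1-|x|)\,\nu(dx),\qquad \cE=\err(\nu^*).
\]
One has $\nu^*\ne\delta_0$ if and only if $\kappa>1$ (Evans et al., 2000). We
use two published facts about equal class sizes.

\begin{proposition}\label{prop:known}
Let $\theta$ be uniformly distributed on $\Theta_n$.
\begin{enumerate}
\item[(i)] $n^{-1}H(\theta\mid X^n)\to\cH$ \textup{(Abbe et al., 2021; for all
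$a,b$, Yu and Polyanskiy, 2024, section IV-D)}.
\item[(ii)] Every estimator sequence satisfies
$\liminf_n n^{-1}E\,k(\hat\theta_n,\theta)\ge\cE$
\textup{(Mossel, Neeman and Sly, 2015, 2016)}.
\end{enumerate}
\end{proposition}

\section{Prior}\label{sec:prior}

We draw $m$ from a mass function $\pi_n$ on $\{0,\dots,\lfloor n/2\rfloor\}$,
and then $\theta$ uniformly from $\Theta_{n,m}$. The posterior is denoted by
$\Pi(\cdot\mid X^n)$.

\begin{assumption}\label{ass:prior}
The smallest prior mass $\underline\pi_n=\min_m\pi_n(m)$ is positive and
$\log\underline\pi_n=o(n)$.
\end{assumption}

\begin{example}
The assumption holds if $m$ is uniform. It also holds if the labels are i.i.d.\
with a beta-distributed class probability, because beta-binomial masses are
bounded below by a power of $n$. These are examples 3.3 and 3.2 of van Waaij and
Kleijn (2021). The uniform prior on $\Theta_n$ does not satisfy the assumption.
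It serves below as the least favourable prior.
\end{example}

\section{Least favourable class sizes}\label{sec:lf}

\subsection{Posterior entropy}

\begin{theorem}\label{thm:entropy}
For all positive $a\ne b$ and all $\mu\in[0,1]$,
\[
 \cH_\mu\le\sqrt{1-\mu^2}\;\cH .
\]
For each $\mu$, no smaller factor is valid for all $a$ and $b$.
\end{theorem}

The proof is in appendix~\ref{app:entropy}. On the graph, the theorem bounds the
posterior mass of the true assignment from below, uniformly over the class
sizes.

\begin{corollary}\label{cor:mass}
Under assumption~\ref{ass:prior}, for every $\delta>0$ there is a $\delta'>0$
such that, for large $n$,
\[
 \max_{\theta\in\Theta_n}P_\theta\Bigl(\Pi(\{\theta\}\mid X^n)
   <e^{-n(c(\theta)\cH+\delta)}\Bigr)\le e^{-\delta'n}.
\]
\end{corollary}

The proof is in appendix~\ref{app:mass}.

\begin{remark}
Unequal sizes do not help in every decision problem. Take the limiting case
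$b=0$, with class proportions $\rho$ and $1-\rho$, and suppose that all labels
but one are known. The last label is determined with certainty with probability
$1-\rho e^{-a\rho}-(1-\rho)e^{-a(1-\rho)}$. For $a>4$ this has a strict local
\emph{maximum} at $\rho=1/2$. So the comparison depends on the loss.
\end{remark}

\subsection{Misclassification}

\begin{theorem}\label{thm:hamming}
Define
\[
 e(\theta)=\frac{13\,c(\theta)}{1+12\,c(\theta)}\,\cE\quad\text{if }\kappa\ge6,
 \qquad
 e(\theta)=\frac{c(\theta)}{2(\kappa\vee1)}\quad\text{if }\kappa<6.
\]
There are randomized estimators $\hat\theta_n$, which use $a$ and $b$ but not
the class sizes, such that for every $\delta>0$,
\[
 \max_{\theta\in\Theta_n}
 P_\theta\bigl(k(\hat\theta_n,\theta)>n(e(\theta)+\delta)\bigr)\to0 .
\]
\end{theorem}

Let $R_n=\inf_{\hat\theta}\max_{\theta\in\Theta_n}n^{-1}E_\theta
k(\hat\theta,\theta)$ be the minimax risk over randomized estimators.

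\begin{corollary}\label{cor:minimax}
If $\kappa\ge6$ or $\kappa\le1$, then $R_n\to\cE$. If $1<\kappa<6$, then
\[
 \cE\le\liminf_nR_n\le\limsup_nR_n\le\frac1{2\kappa},
\]
and $\limsup_nR_n-\cE\to0$ as $d\to\infty$ with $\kappa$ fixed.
\end{corollary}

Both proofs are in appendix~\ref{app:hamming}. For $\kappa\ge6$, one estimator
attains the optimal error for equal classes and does strictly better for every
other limiting proportion. The corollary also shows that \eqref{eq:ks} is
necessary and sufficient for beating random guessing uniformly over all class
sizes. We make no claim about the computational cost of the estimator.

\section{Uncertainty quantification}\label{sec:uq}

\subsection{Credible sets as minimax confidence sets}

Fix $\alpha\in(0,1)$. Let $C_n(X^n)$ be the smallest set of the form
$\{\eta:\Pi(\{\eta\}\mid X^n)\ge y\}$ with posterior mass at least
$1-\alpha\underline\pi_n$. For uniform $m$, the credible level is
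$1-\alpha/(\lfloor n/2\rfloor+1)$.

\begin{theorem}\label{thm:sets}
Let $a\ne b$ be positive, let assumption~\ref{ass:prior} hold and let
$\delta>0$.
\begin{enumerate}
\item[(i)] $P_\theta(\theta\in C_n)\ge1-\alpha$ for every $n>a\vee b$ and every
$\theta\in\Theta_n$.
\item[(ii)] $\max_{\theta\in\Theta_n}P_\theta\bigl(\log|C_n|>
n(c(\theta)\cH+\delta)\bigr)\to0$.
\item[(iii)] If sets $C_n'(X^n)$ satisfy $P_\theta(\theta\in C_n')\ge1-\alpha$
for all $\theta\in\Theta_{n,\lfloor n/2\rfloor}$, then
\[
 \liminf_n\max_{\theta\in\Theta_{n,\lfloor n/2\rfloor}}
 P_\theta\bigl(\log|C'_n|\ge n(\cH-\delta)\bigr)\ge1-\alpha .
\]
\end{enumerate}
\end{theorem}

The proof is in appendix~\ref{app:sets}. Part (i) is a classical invariance
argument and part (iii) is a source-coding bound. The new content is part (ii).
It shows that a set which is valid for all class sizes need not be larger, up to
a factor $e^{o(n)}$, than the best set for the bi-section model.

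\subsection{Confidence balls}

\begin{corollary}
Let $\kappa\ge6$ and $\delta>0$. The Hamming balls of radius $n(\cE+\delta)$
around $\hat\theta_n$ have coverage tending to one, uniformly on $\Theta_n$. No
balls of radius $n(\cE-\delta)$ have this property.
\end{corollary}
\begin{proof}
The first claim follows from theorem~\ref{thm:hamming}, since $e(\theta)\le\cE$.
For the second, apply proposition~\ref{prop:known}(ii) to the centres.
\end{proof}

\appendix

\section{Definitions and conventions}\label{app:defs}

Logarithms are natural. For a measure $\nu$ on $[-1,1]$, we write $\nu^\lambda$
for its image under $x\mapsto\lambda x$. Its symmetrization $\bar\nu$ is the
average of $\nu$ and its reflection, and $q(\nu)=\int x^2\,d\nu$. Two standard
facts about the graph are used.

\emph{Local limit.} Fix $r$. The labelled balls of radius $r$ around two
independent uniform vertices are within $o(1)$ in total variation of two
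independent copies of the tree of definition~\ref{def:tree}, cut at depth $r$,
with $\mu=\mu(\theta)$. This holds uniformly in $\theta$, by coupling binomial
with Poisson variables in a breadth-first search. The law of the cut tree is
continuous in $\mu$ for total variation.

\emph{Concentration.} Suppose that $\Psi(X^n)$ changes by at most a constant $L$
when one edge is added or removed. The edge-exposure martingale has increments
at most $L$ and total conditional variance $O(n)$. Freedman's inequality gives
\begin{equation}\label{eq:conc}
 P_\theta(|\Psi-E_\theta\Psi|>\delta n)\le2e^{-K\delta^2n},\qquad 0<\delta\le1,
\end{equation}
where $K>0$ depends only on $a$, $b$ and $L$.

\section{Hellinger transforms}\label{app:hellinger}

\subsection{The recursion on the tree}

Throughout, $t=\frac12+is$ with $s$ real, unless $t$ is said to be complex. Put
$\ell(x)=\artanh x$ and
\[
 F_s(x)=(1+x)^t(1-x)^{1-t}=\sqrt{1-x^2}\,e^{2is\ell(x)},\qquad
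 \hat\nu(s)=\int F_s\,d\nu ,
\]
with $F_s(\pm1)=0$. If $\nu$ is the law of the posterior mean in a binary
experiment, then $\hat\nu$ is a weighted Hellinger transform (Le Cam, 1986).
Such transforms are also used for density evolution in coding theory (Richardson
and Urbanke, 2008). Since $\overline{F_s(x)}=F_s(-x)$, the transform of
$\bar\nu$ is $\re\hat\nu$. Define
\[
 \omega(ds)=\frac{ds}{(1+4s^2)\cosh\pi s},\qquad
 \chi(ds)=\frac{2\,ds}{\pi(1+4s^2)} .
\]
Recall that $\int e^{2isv}\sech(\pi s)\,ds=\sech v$ and
$\int e^{2isv}\chi(ds)=e^{-|v|}$. It follows that
\begin{equation}\label{eq:weights}
 \int F_s(x)\sech(\pi s)\,ds=1-x^2,\qquad
 \int F_s(x)\,\chi(ds)=1-|x|,\qquad
 \int F_s(x)\,\omega(ds)=h(x),
\end{equation}
where $h(x)$ is the entropy of a sign with mean $x$. For the last identity, note
that
\begin{equation}\label{eq:second}
 F_s''(x)=-(1+4s^2)(1-x^2)^{-3/2}e^{2is\ell(x)} ,
\end{equation}
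so both sides have second derivative $-1/(1-x^2)$, and both vanish at $\pm1$.
The weight $\omega$ has mass $\log2$. It is known from the Hilbert space
embedding of the Jensen--Shannon divergence (Fuglede and Tops\o e, 2004).

For a probability measure $\nu$ define
\begin{equation}\label{eq:u}
 u_\nu(s)=d\bigl(1-\re\widehat{\nu^\lambda}(s)\bigr),\qquad\text{so that}\qquad
 \tfrac12\kappa\,q(\nu)\le u_\nu\le2d .
\end{equation}
The function $u_\nu$ depends on $\nu$ and $\lambda$ only through $\bar\nu$ and
$|\lambda|$.

\begin{lemma}\label{lem:poisson}
Let the sign $\sigma$ and the probability measure $\nu$ both have mean $\mu$.
Given $\sigma$, observe a Poisson process with intensity
$d(1+\lambda\sigma x)\nu(dx)$. The law of the posterior mean of $\sigma$ has
transform
\begin{equation}\label{eq:poisson}
 F_s(\mu)\exp\bigl\{d\bigl(\widehat{\nu^\lambda}(s)-1-2is\lambda\mu\bigr)\bigr\},
\end{equation}
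whose modulus is $\sqrt{1-\mu^2}\,e^{-u_\nu(s)}$.
\end{lemma}
\begin{proof}
Relative to the Poisson process with intensity $d\cdot\nu$, the two densities
are $p_\pm=e^{\mp d\lambda\mu}\prod_i(1\pm\lambda x_i)$. By Bayes's rule the
transform equals $F_s(\mu)\,E[p_+^tp_-^{1-t}]$. Now apply the exponential
formula for Poisson processes.
\end{proof}

For symmetric $\nu$ we denote the law in this lemma by $\tilde\nu$. Its
transform is $e^{-u_\nu}$.

In the tree, given the root label $\sigma$, the observed subtrees $O$ of the
children form a Poisson process with intensity $d(1+\lambda\sigma x(O))P(dO)$.
Here $x(O)$ is the posterior mean and $P$ the law of the observation in
definition~\ref{def:tree}. A revealed root contributes zero to the transform.
Hence $\hat\nu_{\mu,\eps}$ equals $1-\eps$ times \eqref{eq:poisson}, evaluated
at $\nu=\nu_{\mu,\eps}$. In the same way, $\widehat{\nu^*}=e^{-u_{\nu^*}}$.

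\begin{definition}
A \emph{subsolution} is a symmetric probability measure $\nu\ne\delta_0$ on
$[-1,1]$ with $\hat\nu(s)\le e^{-u_\nu(s)}$ for all $s$.
\end{definition}

By lemma~\ref{lem:poisson}, $\bar\nu_{\mu,\eps}$ is a subsolution for every
$\mu$ and every $\eps>0$.

\begin{lemma}\label{lem:linear}
A subsolution satisfies $\kappa q(\nu)\ge\kappa-1$ and
$\int e^{-u_\nu}\sech(\pi s)\,ds\le1/(\kappa\vee1)$.
\end{lemma}
\begin{proof}
Write $q=q(\nu)>0$. By \eqref{eq:weights}, the integral is the minimal mean
squared error for $\sigma$ in the experiment that defines $\tilde\nu$. Following
Evans et al.\ (2000), we bound it with a linear estimator. The sum of the
observed points has conditional mean $d\lambda q\sigma$ and conditional variance
$dq$. Its best multiple has mean squared error $1/(1+\kappa q)$. Thus
\[
 1-q=\int\hat\nu\sech(\pi s)\,ds\le\int e^{-u_\nu}\sech(\pi s)\,ds
 \le\frac1{1+\kappa q}.
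\]
Since $q>0$, the outer inequality gives $1+\kappa q\ge\kappa$.
\end{proof}

\subsection{An orthogonal expansion}

Write $F_s(x)=\sum_{j\ge0}\varphi_j(t)x^j$ and
$\ip fg=\int f\bar g\,d\omega$. Each $\varphi_j$ is a polynomial, and it
vanishes at $t=0$ and $t=1$ if $j\ge2$. On the line $\re t=1/2$ it is real for
even $j$ and imaginary for odd $j$. Also $\varphi_2=-2t(1-t)$.

For complex $|x|\le r<1$ we have $|F_s(x)|\le2e^{2|s|\arctan r}$. So
$x\mapsto F_\cdot(x)$ is an analytic map from the unit disc to $L^2(\omega)$.
For real $x$ and $y$, \eqref{eq:second} and the identity
$\sech-\sech''=2\sech^3$ give $\ip{F''(x)}{F''(y)}=2(1-xy)^{-3}$. Comparing
coefficients,
\begin{equation}\label{eq:orth}
 \ip{\varphi_i}{\varphi_j}=\frac{1\{i=j\}}{j(j-1)},\qquad i,j\ge2 .
\end{equation}
This is the orthogonality relation of a family of Meixner--Pollaczek
polynomials.

Define compact operators by $N\varphi_j=\lambda^j\varphi_j$ and
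$N_+\varphi_j=|\lambda|^j\varphi_j$ for $j\ge2$, and by zero on the orthogonal
complement of these functions. Put $Q(f)=\ip{N_+f}f$. Then $\|Nf\|^2$ and
$\|N_+f\|^2$ are at most $Q(f)$. The bilinear form $\int f\,Ng\,d\omega$, taken
without conjugation, is symmetric.

For a probability measure $\nu$ with mean $\mu$, let $\nu_\infty$ be the law on
$\{-1,1\}$ with mean $\mu$, and let $m_j=\int x^j\,d(\nu-\nu_\infty)$. For
$|r|<1$, the transform of $(\nu-\nu_\infty)^r$ is
$\sum_{j\ge2}r^jm_j\varphi_j$. Let $r\uparrow1$, and use $\hat\nu_\infty=0$,
bounded convergence and \eqref{eq:orth}. In $L^2(\omega)$ we obtain
\begin{equation}\label{eq:expand}
 \hat\nu=\sum_{j\ge2}m_j\varphi_j,\qquad
 N\hat\nu=\widehat{\nu^\lambda}-\widehat{\nu_\infty^\lambda}.
\end{equation}
Let $G_\mu$ be the function \eqref{eq:poisson} for the measure $\nu_\infty$.
Then \eqref{eq:poisson} for $\nu$ equals $G_\mu e^{dN\hat\nu}$, and
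\begin{equation}\label{eq:modulus}
 |G_\mu e^{dN\hat\nu}|=\sqrt{1-\mu^2}\,e^{-u_\nu},\qquad
 G_0e^{dN\re\hat\nu}=e^{-u_\nu}.
\end{equation}
For $f=\hat\nu_{\mu,\eps}$, the recursion and \eqref{eq:weights} now read
\begin{equation}\label{eq:fixed}
 f=(1-\eps)\,G_\mu e^{dNf},\qquad h_\mu(\eps)=\int G_\mu e^{dNf}\,d\omega .
\end{equation}

\subsection{A Hardy inequality}

In this subsection $t$ is complex. Consider the difference operator
\[
 Af(t)=\tfrac12\bigl[f(t)-tf(t-1)-(1-t)f(t+1)\bigr].
\]
Direct differentiation shows that $A$ acts on $(1+x)^t(1-x)^{1-t}$ as
$x\,\partial/\partial x$. Hence $A\varphi_j=j\varphi_j$. The next lemma is a
ground-state representation for $A$. Factorizations of this type are familiar in
discrete quantum mechanics (Odake and Sasaki, 2011).

\begin{lemma}\label{lem:hardy}
Let $D$ be entire, with polynomial growth on vertical strips, $D(0)=D(1)=0$ and
$D(1-\bar t)=\overline{D(t)}$. Suppose that, for some $\varrho>0$,
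\[
 \re D(t)\ge\varrho\,\re\bigl(t(1-t)\bigr)\qquad\text{for }0\le\re t\le1 .
\]
Then every finite linear combination $f$ of $\varphi_2,\varphi_3,\dots$
satisfies
\[
 \int|f|^2\,\frac{AD}D\,d\omega\le\ip{Af}f .
\]
\end{lemma}
\begin{proof}
Write $\nabla f(t)=f(t+1)-f(t)$. Then $2Af(t)=t\nabla f(t-1)-(1-t)\nabla f(t)$,
and the density of $\omega$ is $1/(4t(1-t)\sin\pi t)$. Let $g$ be analytic on
the closed strip $0\le\re t\le1$, with polynomial growth and $g(0)=g(1)=0$. Then
\[
 \int g\,Af\,d\omega=\int\frac{g(t)\nabla f(t-1)}{8(1-t)\sin\pi t}\,ds
   -\int\frac{g(t)\nabla f(t)}{8t\sin\pi t}\,ds .
\]
Move the first contour to $\re t=1$ and the second to $\re t=0$. The
singularities at $1$ and $0$ are removable, because $\nabla f(0)=0$ and $g$
vanishes there. The integrands decay exponentially. This gives
\begin{equation}\label{eq:green}
 \int g\,Af\,d\omega
 =-\int_{\mathbb R}\frac{\nabla g(iy)\,\nabla f(iy)}{8y\sinh\pi y}\,dy .
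\end{equation}
The same formula holds with $D$ in place of $f$.

Let $f^*(t)=\overline{f(1-\bar t)}$, which equals $\bar f$ on the line
$\re t=1/2$. Note that $\re(t(1-t))=\re t\,(1-\re t)+(\im t)^2$. So the only
zeros of $D$ in the closed strip are simple zeros at $0$ and $1$, and
$|D|\ge\varrho(\im t)^2$ there. Hence \eqref{eq:green} applies to the pairs
$(f^*,f)$ and $(ff^*/D,D)$.

Put $f_0=f(iy)$, $f_1=f(1+iy)$ and $D_1=D(1+iy)$, so that $D(iy)=\bar D_1$. At
the point $iy$,
\[
 -\nabla f^*\,\nabla f=|f_1-f_0|^2,\qquad
 \nabla(ff^*/D)\,\nabla D=2\re(f_1\bar f_0)-2\re(f_1\bar f_0\bar D_1/D_1).
\]
Subtracting the two instances of \eqref{eq:green},
\[
 \ip{Af}f-\int|f|^2\frac{AD}D\,d\omega
 =\int\frac{|f_1|^2+|f_0|^2-2\re(f_1\bar f_0\bar D_1/D_1)}{8y\sinh\pi y}\,dy
 \ge0. \qedhere
\]
\end{proof}

\subsection{The operator inequality}

\begin{proposition}\label{prop:key}
Let $\nu$ be a subsolution and $u=u_\nu$. For all $f\in L^2(\omega)$,
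\begin{equation}\label{eq:key}
 d\int e^{-u}|Nf|^2\,d\omega\le Q(f),
\end{equation}
and the same holds with $N_+$ in place of $N$. Moreover,
\begin{equation}\label{eq:dual}
 d\,Q(f)\le\int e^{u}|f|^2\,d\omega .
\end{equation}
\end{proposition}
\begin{proof}
Inequality \eqref{eq:dual} follows from \eqref{eq:key} for $N_+$, by applying
Cauchy--Schwarz to $Q(f)=\ip{e^{-u/2}N_+f}{e^{u/2}f}$. In \eqref{eq:key} we may
assume $\lambda>0$, since changing the signs of the odd coefficients of $f$
preserves $Q(f)$. If $\kappa\le1$, then \eqref{eq:key} follows from
$\|Nf\|^2\le\lambda^2Q(f)$. So let $\kappa>1$.

\emph{Case $\lambda^2\le2/3$.} We use a weighted supremum norm, in the spirit of
the potential functions of Abbe et al.\ (2021). It suffices to show that the
largest eigenvalue $\Lambda$ of the compact positive operator
$dN^{1/2}e^{-u}N^{1/2}$ is at most one. Let $g$ be $N^{1/2}$ applied to a
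corresponding eigenvector. Then $g\ne0$ and $\Lambda g=dN(e^{-u}g)$.

For $f\in L^2(\omega)$ and $-1<x<1$ define $w_f(x)=\ip f{F''(x)}$. By
\eqref{eq:orth}, $w_f(x)=\sum_{j\ge2}f_jx^{j-2}$, where the $f_j$ are the
coefficients of $f$. In particular $w_{Nf}(x)=\lambda^2w_f(\lambda x)$. By
\eqref{eq:second}, we also have $(1-x^2)^{3/2}w_f(x)=W_f(\ell(x))$, where
\[
 W_f(v)=-\int f(s)e^{-2isv}\sech(\pi s)\,ds .
\]
The coefficients of $g$ decay geometrically, so $M=\sup_x(1-x^2)|w_g(x)|$ is
finite and positive. In terms of $W_g$, this says $|W_g|\le M\sech$. Since
$e^{-u}$ is the transform of the probability measure $\tilde\nu$,
\begin{align*}
 |W_{e^{-u}g}(v)|
 &=\Bigl|\int\sqrt{1-y^2}\,W_g(v-\ell(y))\,\tilde\nu(dy)\Bigr|
 \le M\int\sqrt{1-y^2}\,\sech(v-\ell(y))\,\tilde\nu(dy)\\
 &=M\int e^{-u(s)}e^{-2isv}\sech(\pi s)\,ds\le M/\kappa .
\end{align*}
The last step is lemma~\ref{lem:linear}. Therefore
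\[
 \Lambda|w_g(x)|=\kappa|w_{e^{-u}g}(\lambda x)|
 \le M(1-\lambda^2x^2)^{-3/2}\le\frac M{1-x^2},
\]
because $(1-\lambda^2x^2)^{3/2}\ge1-\frac32\lambda^2x^2\ge1-x^2$. Hence
$\Lambda\le1$.

\emph{Case $\lambda^2\ge2/3$.} Let $T=-\log\lambda$ and $\varrho>0$. For
$\tau>0$ and complex $t$ put
\[
 D_\tau(t)=1-\int(1+e^{-\tau}x)^t(1-e^{-\tau}x)^{1-t}\,\nu(dx)
   +\varrho e^{-2\tau}t(1-t).
\]
For $0\le\re t\le1$ the integral has modulus at most one, by H\"older's
inequality and because $\nu$ has mean zero. As $\nu$ is symmetric, $D_\tau$
satisfies the assumptions of lemma~\ref{lem:hardy}. Also
$\partial_\tau D_\tau=-AD_\tau$.

Integrate the inequality of that lemma over $\tau\in[\tau_0,T]$. Then let
$\tau_0\downarrow0$ and $\varrho\downarrow0$. On the line $\re t=1/2$, the ratio
$D_{\tau_0}/D_T$ stays bounded away from zero and infinity, because
$\nu\ne\delta_0$. Its limit is $d(1-\hat\nu)/u$. Subtracting $2T\|f\|^2$, we
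obtain, for finite combinations $f$ of the $\varphi_j$ with $j\ge2$,
\[
 \int|f|^2\log\frac{\kappa(1-\hat\nu)}{u}\,d\omega\le T\ip{(A-2)f}f .
\]
By \eqref{eq:u} and lemma~\ref{lem:linear},
$(\kappa-1)/2\le u\le2d\le3\kappa$. Also $1-\hat\nu\ge1-e^{-u}$.
Lemma~\ref{lem:scalar} therefore gives
\[
 \kappa\int e^{-u}|f|^2\,d\omega\le\|f\|^2+\tfrac34T\ip{(A-2)f}f
 \le\lambda^2\ip{N^{-1}f}f ,
\]
where we used $1+T(j-2)\le\lambda^{2-j}$. Replace $f$ by $Nf$, divide by
$\lambda^2$, and extend by continuity.
\end{proof}

\section{Proofs}

\subsection{Proof of theorem~\ref{thm:entropy}}\label{app:entropy}

Write $c=\sqrt{1-\mu^2}$ and $f_{\mu,\eps}=\hat\nu_{\mu,\eps}$. For transforms
$f$ of probability measures with mean $\mu$, define
\[
 \cB_{\mu,\eps}(f)=(1-\eps)\int G_\mu e^{dNf}\,d\omega
   -\frac d2\int f\,Nf\,d\omega .
\]
This is a form of the Bethe functional (compare Coja-Oghlan et al., 2018;
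Dominguez and Mourrat, 2024b). Its derivative in a direction $\zeta$ is
$d\int[(1-\eps)G_\mu e^{dNf}-f]\,N\zeta\,d\omega$. By \eqref{eq:fixed}, the
derivative vanishes at $f_{\mu,\eps}$.

\emph{Step 1: the functional computes the entropy.} We claim that
\begin{equation}\label{eq:area}
 \cB_{\mu,\eps}(f_{\mu,\eps})=\int_\eps^1h_\mu(y)\,dy,\qquad 0<\eps\le1 .
\end{equation}
Let $f,u$ and $f',u'$ correspond to $\eps$ and $\eps'$, and put $\zeta=f'-f$. By
\eqref{eq:modulus}, \eqref{eq:fixed} and convexity of the exponential,
\[
 |\zeta|\le(1-\eps)\,d\,\frac{e^{-u}+e^{-u'}}2\,|N\zeta|+|\eps'-\eps| .
\]
Multiply by $|N_+\zeta|$ and integrate. Cauchy--Schwarz and \eqref{eq:key} give
\[
 Q(\zeta)\le(1-\eps)Q(\zeta)+|\eps'-\eps|\,Q(\zeta)^{1/2},
\]
so $Q(\zeta)^{1/2}\le|\eps'-\eps|/\eps$. Along the segment from $f$ to $f'$, the
second derivative of $\cB_{\mu,\eps}$ is at most $(d^2+d)Q(\zeta)$ in absolute
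value. Its first derivative at $f$ is zero. Consequently, for fixed $\eps$,
\[
 \cB_{\mu,\eps'}(f')-\cB_{\mu,\eps}(f)
 =-(\eps'-\eps)h_\mu(\eps')+O\bigl((\eps'-\eps)^2\bigr).
\]
Moreover $|h_\mu(\eps')-h_\mu(\eps)|\le d\,Q(\zeta)^{1/2}$, so $h_\mu$ is
continuous. Thus the left side of \eqref{eq:area} has derivative $-h_\mu(\eps)$.
It vanishes at $\eps=1$, where $f=0$. This proves the claim.

\emph{Step 2: removing the phase.} Write $f=f_{\mu,\eps}=g+i\psi$, with $g$ and
$\psi$ real. Then $g$ and $i\psi$ are the parts of the expansion
\eqref{eq:expand} with even and odd $j$. Hence
\[
 \int f\,Nf\,d\omega=\sum_{j\ge2}\frac{(-\lambda)^jm_j^2}{j(j-1)}
 \ge Q(g)-Q(\psi).
\]
The function $\psi$ is odd in $s$, so its integral is zero. By \eqref{eq:fixed}
and \eqref{eq:dual},
\[
 \cB_{\mu,\eps}(f)\le\int\Bigl(g+\frac12e^u\psi^2\Bigr)d\omega-\frac d2Q(g).
\]
Since $|f|\le e^{-u}$, we have $\psi^2=(|f|+g)(|f|-g)\le2e^{-u}(|f|-g)$. The
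integrand is therefore at most $|f|$, which equals $c(1-\eps)G_0e^{dNg}$. As
$c\le1$ and $Q(g)\ge0$,
\begin{equation}\label{eq:phase}
 \cB_{\mu,\eps}(f_{\mu,\eps})\le c\,\cB_{0,\eps}(g).
\end{equation}

\emph{Step 3: comparison with equal sizes.} Both $f_{0,\eps}$ and $g$ are
transforms of subsolutions. Let $u_0$ and $u_1$ be their functions \eqref{eq:u},
and put $\zeta=g-f_{0,\eps}$, which is real. For $y\in[0,1]$,
\[
 \frac{\partial^2}{\partial y^2}\cB_{0,\eps}(f_{0,\eps}+y\zeta)
 =(1-\eps)d^2\int e^{-(1-y)u_0-yu_1}(N\zeta)^2\,d\omega-d\,Q(\zeta)\le0 ,
\]
by convexity of the exponential and \eqref{eq:key}. The first derivative
vanishes at $y=0$. Hence $\cB_{0,\eps}(g)\le\cB_{0,\eps}(f_{0,\eps})$. With
\eqref{eq:area} and \eqref{eq:phase}, this gives
$\int_\eps^1h_\mu\le c\int_\eps^1h_0$. Let $\eps\downarrow0$.

\emph{Step 4: sharpness.} Let $\lambda\to0$ with $\kappa>1$ fixed. Taylor
expansion gives, for each $s$ and uniformly in $\nu$,
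\begin{equation}\label{eq:gauss}
 u_\nu(s)=\tfrac12\kappa q(\nu)(1+4s^2)+o(1),\qquad
 G_\mu(s)\to F_s(\mu)e^{-\kappa(1+4s^2)/2}.
\end{equation}
We have $\cH_\mu\ge h_\mu(1)=\int G_\mu\,d\omega$. For $\nu=\nu_{0,\eps}$ we
have $h_0(\eps)=\int e^{-u_\nu}d\omega$ and
$1-q(\nu)\le\hat\nu(0)\le e^{-(\kappa-1)/2}$. Put
$\kappa'=\kappa(1-e^{-(\kappa-1)/2})$. Then
\[
 \liminf_{\lambda\to0}\frac{\cH_\mu}{\cH}\ge
 \frac{\int F_s(\mu)e^{-\kappa(1+4s^2)/2}\,\omega(ds)}
      {\int e^{-\kappa'(1+4s^2)/2}\,\omega(ds)} .
\]
As $\kappa\to\infty$, both integrals concentrate at $s=0$ and
$\kappa-\kappa'\to0$. The ratio tends to $F_0(\mu)=c$.\qed

\subsection{Proof of corollary~\ref{cor:mass}}\label{app:mass}

Take a sequence $m=m_n$ with $1-2m/n\to\mu$. Let $\xi$ be uniform on the sign
vectors with $m$ negative entries, and draw $X^n$ from $P_\xi$. As in Abbe et
al.\ (2021), apply the chain rule in the order given by independent uniform
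marks on the vertices. This gives
\[
 \frac1nH(\xi\mid X^n)=\int_0^1H(\xi_1\mid X^n,S_\eps,\xi_{S_\eps})\,d\eps,
\]
where $S_\eps$ contains each vertex other than $1$ independently with
probability $\eps$. The integrand can only increase if we retain just the ball
of radius $r$ around vertex $1$, with its revealed labels. Let $n\to\infty$,
using the local limit. Then let $r\to\infty$, using martingale convergence. We
find $\limsup n^{-1}H(\xi\mid X^n)\le\cH_\mu$.

Let $\Psi_\theta=-\log\Pi(\{\theta\}\mid X^n)$. By permutation invariance,
$E_\theta\Psi_\theta$ is constant on $\Theta_{n,m}$. Factor the posterior into
the mass of $\Theta_{n,m}$ and the conditional mass of $\theta$. This gives
\[
 E_\theta\Psi_\theta\le H(\xi\mid X^n)-E\log\Pi(\Theta_{n,m}\mid X^n)
 \le H(\xi\mid X^n)-\log\pi_n(m),
\]
where the second step uses that a Kullback--Leibler divergence is non-negative.
Theorem~\ref{thm:entropy} and a subsequence argument show that
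$E_\theta\Psi_\theta\le nc(\theta)\cH+o(n)$, uniformly in $\theta$. Changing one
edge changes every log-likelihood ratio, and hence $\Psi_\theta$, by a bounded
amount. Now apply \eqref{eq:conc}.\qed

\subsection{Proof of theorem~\ref{thm:sets}}\label{app:sets}

Let $P^\Pi$ be the joint law of $(\theta,X^n)$ under the prior. Permutations of
the vertices act transitively on each $\Theta_{n,m}$. So for every event
$\mathcal A$ that is invariant under permuting $\theta$ and $X^n$ together, and
every $\theta\in\Theta_{n,m}$,
\begin{equation}\label{eq:inv}
 P_\theta(\mathcal A)\le P^\Pi(\mathcal A)/\pi_n(m).
\end{equation}

(i) The event $\{\theta\notin C_n\}$ is invariant, and its $P^\Pi$-probability
is at most $\alpha\underline\pi_n$.

(ii) The number of edges has mean $\frac12dn(1+\lambda\mu(\theta)^2)+O(1)$.
Solving for $\mu^2$ and truncating to $[0,1]$ gives an estimator $\hat c$ of
$c(\theta)$. By \eqref{eq:conc}, any fixed deviation of $\hat c$ has
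exponentially small probability, uniformly in $\theta$. Define
\[
 B=\bigl\{\eta:\Pi(\{\eta\}\mid X^n)\ge e^{-n(\hat c\cH+\delta/2)}\bigr\}.
\]
By corollary~\ref{cor:mass}, $P^\Pi(\theta\notin B)\le e^{-\delta'n}$ for some
$\delta'>0$ and large $n$. Markov's inequality and \eqref{eq:inv} give
\[
 \max_\theta P_\theta\bigl(\Pi(\Theta_n\setminus B\mid X^n)
  >\alpha\underline\pi_n\bigr)
 \le\frac{e^{-\delta'n}}{\alpha\underline\pi_n^2}\to0 .
\]
Outside this event $C_n\subseteq B$. Since
$\log|B|\le n(\hat c\cH+\delta/2)$ and $\hat c$ is uniformly consistent, (ii)
follows.

(iii) Now let $\Pi$ be the uniform prior on $\Theta_n$, and define $\Psi_\theta$
as before. Flipping the label of a vertex changes the log-likelihood by at most
a constant times one plus its degree. Resampling the edges at that vertex
changes a bounded expected number of edges. So $E_\theta\Psi_\theta$, which
depends only on $m$, is a Lipschitz function of $m$ with a constant independent
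of $n$.

Under the prior, $E|m-n/2|=O(\sqrt n)$. By proposition~\ref{prop:known}(i),
$E_\theta\Psi_\theta=n\cH+o(n)$ on $\Theta_{n,\lfloor n/2\rfloor}$. By
\eqref{eq:conc}, $\Psi_\theta\ge n(\cH-\delta/2)$ with probability tending to
one for these $\theta$. On the other hand, conditioning on $X^n$ shows that
\[
 P^\Pi\bigl(\theta\in C_n',\ \log|C_n'|<n(\cH-\delta),\
   \Psi_\theta\ge n(\cH-\delta/2)\bigr)\le e^{-n\delta/2}.
\]
The set $\Theta_{n,\lfloor n/2\rfloor}$ has prior mass at least $1/(n+1)$.
Therefore the average of $P_\theta(\log|C_n'|\ge n(\cH-\delta))$ over this set
is at least $1-\alpha-o(1)$.\qed

\subsection{Proofs of theorem~\ref{thm:hamming} and
corollary~\ref{cor:minimax}}\label{app:hamming}

We first compare error probabilities on the tree. Since $e^{-2.82}<0.06$,
convexity shows that, for all small enough $\beta\ge0$,
\begin{equation}\label{eq:094}
 q>0\ \text{ and }\ 1-q\le e^{-3(1-\beta)q}\qquad\text{imply}\qquad q\ge0.94 .
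\end{equation}
For $\kappa\ge6$ this applies to $q(\nu^*)$, by \eqref{eq:u} and the general
bound $1-q(\nu)\le\hat\nu(0)$.

\begin{lemma}\label{lem:compare}
Let $\kappa\ge6$, $c\in[0,1]$ and $\delta\ge0$. Let $\nu$ be a symmetric
probability measure with $q(\nu)\ge0.94$ and $\hat\nu\le ce^{-u_\nu}+\delta$.
Then
\[
 \err(\nu)\le\frac{13c}{1+12c}\,\cE+\delta .
\]
\end{lemma}
\begin{proof}
We may take $\lambda>0$. For symmetric probability measures define
\[
 U_\nu(v)=\int\hat\nu(s)e^{-2isv}\chi(ds)
 =\int\sqrt{1-x^2}\,e^{-|\ell(x)-v|}\,\nu(dx)
 =\cosh v\,\Bigl(1-\int|x-\tanh v|\,\nu(dx)\Bigr).
\]
Then $0\le U_\nu\le1$ and $U_\nu(0)=2\err(\nu)$. Put
$\Delta=\|U_\nu-U_{\nu^*}\|_\infty$. We first show that
\begin{equation}\label{eq:contract}
 \|U_{\tilde\nu}-U_{\nu^*}\|_\infty\le0.48\,\Delta .
\end{equation}
Let $V=U_{\nu^\lambda}-U_{(\nu^*)^\lambda}$. The last formula for $U$ shows that
$V(v)=0$ if $|\tanh v|\ge\lambda$. Otherwise write $\tanh v=\lambda\tanh v'$.
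Then $V(v)=\lambda(\cosh v/\cosh v')(U_\nu-U_{\nu^*})(v')$. With
$\varsigma=\lambda/\sqrt{1-\lambda^2}$, it follows that
\[
 |V(v)|\le\Delta\bigl(\lambda^2-(1-\lambda^2)\sinh^2v\bigr)_+^{1/2}
 \le\Delta\lambda\,e^{-v^2/(2\varsigma^2)} .
\]
Let $\nu_y=(1-y)\nu^*+y\nu$. Then
\[
 e^{-u_\nu}-e^{-u_{\nu^*}}
 =d\bigl(\widehat{\nu^\lambda}-\widehat{(\nu^*)^\lambda}\bigr)
  \int_0^1e^{-u_{\nu_y}}\,dy .
\]
Integrating against $e^{-2isv}\chi(ds)$ gives
\[
 U_{\tilde\nu}(v)-U_{\nu^*}(v)
 =d\int_0^1\!\!\int\sqrt{1-x^2}\,V(v-\ell(x))\,\tilde\nu_y(dx)\,dy .
\]
Insert the bound on $V$, and write $e^{-v^2/(2\varsigma^2)}=Ee^{-ivZ/\varsigma}$
with $Z$ standard normal. The absolute value of the right side is then at most
$\Delta\,d\lambda\int_0^1E\exp\{-u_{\nu_y}(Z/(2\varsigma))\}\,dy$.
Lemma~\ref{lem:anti} proves \eqref{eq:contract}.

Next define
\[
 J(v)=\int(e^{-u_\nu}+\delta-\hat\nu)\,e^{-2isv}\chi(ds)
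 =U_{\tilde\nu}(v)-U_\nu(v)+\delta e^{-|v|}.
\]
The function $e^{-u_\nu}+\delta-\hat\nu$ is at least $(1-c)e^{-u_\nu}\ge0$.
Hence $|J(v)|\le J(0)$ for all $v$, and
\begin{equation}\label{eq:gain}
 cJ(0)\ge(1-c)\int ce^{-u_\nu}\,d\chi\ge(1-c)(U_\nu(0)-\delta).
\end{equation}
By \eqref{eq:contract}, $\Delta\le J(0)+\delta+0.48\Delta$. So
$0.48\Delta\le\frac{12}{13}(J(0)+\delta)$, and
\[
 U_{\nu^*}(0)-U_\nu(0)\ge J(0)-\delta-0.48\Delta\ge\tfrac1{13}J(0)-2\delta .
\]
Multiply by $13c$ and use \eqref{eq:gain}. This gives
$(1+12c)U_\nu(0)\le13c\,U_{\nu^*}(0)+(1+25c)\delta$. Since
$1+25c\le2(1+12c)$, the lemma follows.
\end{proof}

\emph{Proof of theorem~\ref{thm:hamming}.} The estimator tries all labellings of
a small set of vertices, and selects among the results with held-out edges.

Fix small $\beta,\eps>0$. Put each edge of $X^n$ independently in $X''$ with
probability $\beta$, and otherwise in $X'$. Then $X'$ is a block model with $d$
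replaced by $d'=(1-\beta)d$. Let $S$ contain each vertex independently with
probability $\eps$.

For every labelling of $S$, every $\mu'\in\{0,1/n,\dots,1\}$ and every $r\le n$,
form a candidate $\xi\in\{-1,1\}^n$. Its entry $\xi_i$ is the Bayes rule for the
root of the tree with parameters $(d',\lambda,\mu')$, applied to the ball of
radius $r$ around $i$ in $X'$, with the chosen labels on $S$ treated as
revealed. If the rule is undefined, put $\xi_i=1$. With high probability there
are at most $e^{\eps n}$ candidates. Let $\hat\theta$ be a candidate that
maximizes
\[
 \Gamma(\xi)=\frac1\lambda\Bigl[\frac2{\beta dn}\sum_{ij\in X''}\xi_i\xi_j
   -\Bigl(\frac1n\sum_i\xi_i\Bigr)^2\Bigr].
\]
Given $X'$ and $S$, the pairs outside $X'$ belong to $X''$ independently, with
probabilities $\beta d(1+\lambda\theta_i\theta_j)/n+O(n^{-2})$. With high
probability $X'$ has $O(n)$ edges, and then $\Gamma(\xi)$ has conditional mean
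$(n^{-1}\sum_i\xi_i\theta_i)^2+O(1/n)$. By Bernstein's inequality, a deviation
larger than $\beta$ has probability at most $2e^{-K\beta^3n}$, for some
$K=K(a,b)>0$. Take $\eps=K\beta^3/2$. By a union bound, with high probability
the squared overlap of $\hat\theta$ with $\theta$ is within $3\beta$ of the best
among the candidates. Hence, uniformly in $\theta$ and with high probability,
\[
 k(\hat\theta,\theta)\le\min_\xi k(\xi,\theta)+n\sqrt\beta .
\]

Consider any sequence $\theta_n$ with $\mu(\theta_n)\to\mu$. Take the candidate
with the true labels on $S$, with $\mu'=\mu(\theta_n)$ and with fixed $r$. By
the local limit and Chebyshev's inequality, its fraction of errors converges in
probability to the Bayes error on the tree of depth $r$. As $r\to\infty$, this
error tends to $\err(\nu)$, where $\nu$ is $\bar\nu_{\mu,\eps}$ for degree $d'$.
So
\begin{equation}\label{eq:reduce}
 n^{-1}k(\hat\theta,\theta_n)\le\err(\nu)+\sqrt\beta+o_P(1).
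\end{equation}
Put $c=\sqrt{1-\mu^2}$, and compute $u_\nu$ with the original $d$. By
lemma~\ref{lem:poisson},
\[
 \hat\nu\le ce^{-(1-\beta)u_\nu}\le ce^{-u_\nu}+2d\beta .
\]
If $\kappa\ge6$, then $q(\nu)\ge0.94$ by \eqref{eq:094}, and
lemma~\ref{lem:compare} gives $\err(\nu)\le13c\,\cE/(1+12c)+2d\beta$. For any
$\kappa$, lemma~\ref{lem:linear} for degree $d'$ gives
\[
 \err(\nu)\le\frac{1-q(\nu)}2=\frac12\int\hat\nu\sech(\pi s)\,ds
 \le\frac c{2\,((1-\beta)\kappa\vee1)} .
\]
A subsequence argument makes these bounds uniform in $\theta$. Letting
$\beta=\beta_n\downarrow0$ slowly enough completes the proof.\qed

\emph{Proof of corollary~\ref{cor:minimax}.} All assertions but the last follow
from theorem~\ref{thm:hamming} and proposition~\ref{prop:known}(ii), since
$\cE=1/2$ for $\kappa\le1$.

For the last assertion, let $d\to\infty$ and $\beta\to0$ along a sequence, with
$\kappa>1$ fixed. By \eqref{eq:reduce}, it suffices to show that
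$\err(\nu)\le\cE+o(1)$ for any subsolutions $\nu$ for degree $d'$. Pass to a
subsequence along which $q(\nu)\to q$ and $q(\nu^*)\to q^*$. Both limits are
positive, by lemma~\ref{lem:linear}. Put
$M(y)=\int e^{-y(1+4s^2)/2}\sech(\pi s)\,ds$. From \eqref{eq:weights} and
\eqref{eq:gauss},
\[
 1-q\le M(\kappa q),\qquad
 \limsup\err(\nu)\le\frac12\int e^{-\kappa q(1+4s^2)/2}\chi(ds).
\]
Both relations hold with equality for $\nu^*$ and $q^*$. The function $M(y)$ is
the minimal mean squared error for a uniform sign in Gaussian noise, at
signal-to-noise ratio $y$. The function $1-M$ is concave (Deshpande, Abbe and
Montanari, 2017) and vanishes at zero. It is analytic on $(0,\infty)$ and not
linear, so $(1-M(\kappa q))/q$ is strictly decreasing in $q$. Therefore
$q\ge q^*$, and the assertion follows.\qed

\section{Auxiliary results}

\begin{lemma}\label{lem:scalar}
If $\kappa\ge1$, $u>0$ and $(\kappa-1)/2\le u\le3\kappa$, then
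\[
 \kappa e^{-u}\le1+\frac34\log\frac{\kappa(1-e^{-u})}u .
\]
\end{lemma}
\begin{proof}
For fixed $u$, the right side minus the left side is concave in $\kappa$. So it
suffices to check the endpoints $\kappa=1\vee(u/3)$ and $\kappa=1+2u$. We use
that $(1-e^{-u})/u$ is decreasing, and is at least $e^{-u/2}$ and at least
$1/(1+u)$.

Let $\kappa=1$ and $u\le2$. The right side is at least $1-3u/8$. This is at
least $e^{-u}$, by convexity and $e^{-2}<1/4$.

Let $\kappa=1\vee(u/3)$ and $u\ge2$. The left side is at most $e^{-2}<0.136$.
The right side is at least $1+\frac34\log((1-e^{-3})/3)>0.137$.

Let $\kappa=1+2u$, and put $z=\log\kappa-u$. Then $z\le u$ and
$z\le\log2-\frac12<0.2$. If $z\le0$, the left side is at most one and the right
side is at least one. If $z>0$, the right side is at least
$1+\frac34(z+u/2)\ge1+\frac98z$. This is at least $e^z$, by convexity and
$e^{0.2}<1.225$.
\end{proof}

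\begin{lemma}\label{lem:anti}
Let $\kappa\ge6$, $\lambda>0$ and $\varsigma=\lambda/\sqrt{1-\lambda^2}$. Let
$\nu$ be a probability measure with $q=q(\nu)\ge0.94$, and let $Z$ be standard
normal. Then
\[
 d\lambda\,E\exp\{-u_\nu(Z/(2\varsigma))\}\le0.48 .
\]
\end{lemma}
\begin{proof}
We have $\kappa e^{-\kappa q/2}\le6e^{-2.82}<0.36$. So it suffices to bound the
left side by $\frac43\kappa e^{-\kappa q/2}$. For $\lambda\ge3/4$ this follows
from \eqref{eq:u}, because $d\lambda=\kappa/\lambda$.

Let $\lambda\le3/4$. From the definition of $u_\nu$,
\[
 u_\nu(s)\ge\frac{\kappa q}2
  +\int r_x\bigl(1-\cos(2s\ell(\lambda x))\bigr)\frac{x^2\nu(dx)}q,
 \qquad r_x=\frac{dq\sqrt{1-\lambda^2}}{x^2}.
\]
We apply Jensen's inequality to the probability measure $x^2\nu(dx)/q$. It
remains to bound $E\exp\{-r_x(1-\cos\tau Z)\}$, where
$\tau=|\ell(\lambda x)|/\varsigma$. Note that
$|x|\sqrt{1-\lambda^2}\le\tau\le1$, since $\varsigma=\sinh\ell(\lambda)$.

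The density of $\tau Z$ modulo $2\pi$ has positive Fourier coefficients, so it
is largest at zero. Its value there is at most $1.001/(\tau\sqrt{2\pi})$. Using
$1-\cos y\ge2y^2/\pi^2$ on $[-\pi,\pi]$, we get
\[
 E\exp\{-r_x(1-\cos\tau Z)\}\le\frac{1.001\,\pi}{2\tau\sqrt{r_x}}
 \le\frac{1.58}{\sqrt{dq}\,(1-\lambda^2)^{3/4}} .
\]
The left side of the assertion is therefore at most
\[
 \frac{1.58\,\kappa e^{-\kappa q/2}}{\sqrt{\kappa q}\,(1-\lambda^2)^{3/4}}
 \le\frac{1.58\,\kappa e^{-\kappa q/2}}{\sqrt{5.64}\,(7/16)^{3/4}}
 <\frac43\kappa e^{-\kappa q/2}. \qedhere
\]
\end{proof}

\section*{References}
\small

Abbe, E., Cornacchia, E., Gu, Y. and Polyanskiy, Y. (2021). Stochastic block
model entropy and broadcasting on trees with survey. \emph{Proc. COLT}, PMLR
\textbf{134}.

Coja-Oghlan, A., Krzakala, F., Perkins, W. and Zdeborov\'a, L. (2018).
Information-theoretic thresholds from the cavity method. \emph{Adv. Math.}
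\textbf{333}.

Deshpande, Y., Abbe, E. and Montanari, A. (2017). Asymptotic mutual information
for the balanced binary stochastic block model. \emph{Inf. Inference}
\textbf{6}.

Dominguez, T. and Mourrat, J.-C. (2024a). Mutual information for the sparse
stochastic block model. \emph{Ann. Probab.} \textbf{52}. arXiv:2209.04513.

Dominguez, T. and Mourrat, J.-C. (2024b). Critical point representation of the
mutual information in the sparse stochastic block model. arXiv:2406.15233.

Evans, W., Kenyon, C., Peres, Y. and Schulman, L. J. (2000). Broadcasting on
trees and the Ising model. \emph{Ann. Appl. Probab.} \textbf{10}.

Fuglede, B. and Tops\o e, F. (2004). Jensen--Shannon divergence and Hilbert
space embedding. \emph{Proc. IEEE ISIT}.

Gao, C., Ma, Z., Zhang, A. Y. and Zhou, H. H. (2017). Achieving optimal
misclassification proportion in stochastic block models. \emph{J. Mach. Learn.
Res.} \textbf{18}.

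Hajek, B., Wu, Y. and Xu, J. (2016). Achieving exact cluster recovery threshold
via semidefinite programming: extensions. \emph{IEEE Trans. Inform. Theory}
\textbf{62}.

Holland, P. W., Laskey, K. B. and Leinhardt, S. (1983). Stochastic blockmodels:
first steps. \emph{Social Networks} \textbf{5}.

Kleijn, B. J. K. and van Waaij, J. (2021). Confidence sets in a sparse
stochastic block model with two communities of unknown sizes. arXiv:2108.07078.

Le Cam, L. (1986). \emph{Asymptotic Methods in Statistical Decision Theory}.
Springer.

Massouli\'e, L. (2014). Community detection thresholds and the weak Ramanujan
property. \emph{Proc. STOC}.

Mossel, E., Neeman, J. and Sly, A. (2015). Reconstruction and estimation in the
planted partition model. \emph{Probab. Theory Related Fields} \textbf{162}.

Mossel, E., Neeman, J. and Sly, A. (2016). Belief propagation, robust
reconstruction and optimal recovery of block models. \emph{Ann. Appl. Probab.}
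\textbf{26}.

Mossel, E., Neeman, J. and Sly, A. (2018). A proof of the block model threshold
conjecture. \emph{Combinatorica} \textbf{38}.

Odake, S. and Sasaki, R. (2011). Discrete quantum mechanics. \emph{J. Phys. A}
\textbf{44}.

Richardson, T. and Urbanke, R. (2008). \emph{Modern Coding Theory}. Cambridge
University Press.

van Waaij, J. and Kleijn, B. J. K. (2021). Uncertainty quantification and
testing in a stochastic block model with two unequal communities.
arXiv:2105.08478.

Yu, Q. and Polyanskiy, Y. (2024). Ising model on locally tree-like graphs:
uniqueness of solutions to cavity equations. \emph{IEEE Trans. Inform. Theory}
\textbf{70}. arXiv:2211.15242.

Zhang, A. Y. and Zhou, H. H. (2016). Minimax rates of community detection in
stochastic block models. \emph{Ann. Statist.} \textbf{44}.

Zhang, P., Moore, C. and Newman, M. E. J. (2016). Community detection in
networks with unequal groups. \emph{Phys. Rev. E} \textbf{93}.

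\end{document}
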